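\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,booktabs,cite,hyperref}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\KL}{\mathrm{KL}}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\title{LiftMean: The Price of Fairness under Label Poisoning,\\ Attained in Polynomial Time under Arbitrary Heterogeneity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Guarantees for distributed learning under label poisoning rely on bounds on gradients or heterogeneity, and they say little about the worst-served regular clients. We give fairness guarantees that need no such bounds. For cross-entropy and every rank-weighted fairness criterion, we determine the exact worst-case excess loss that $p$ poisoned clients can force. For the average loss of the $k$ worst regular clients, this price is $\log(1+p/k)$. We propose LiftMean, which pays at most this price against softmax regression, using polynomial time and samples for any fixed number of classes. It assumes nothing about the client distributions, the margin, or the norm of the benchmark. LiftMean solves one linear program by weighted mean aggregation and returns one shared nonlinear predictor. Nonlinearity is necessary: a single poisoned client can reduce every method that returns a softmax model to the loss of a coin flip. A variant is also polynomial in the number of classes and loses a logarithmic factor.
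\end{abstract}

\section{Introduction}

In distributed learning, one model serves many clients whose data can differ widely. A small average loss may then hide clients that are served badly. Fairness-aware methods respond by giving more weight to larger losses, either through a loss transformation~\cite{qffl} or by optimizing the worst clients directly~\cite{afl,superquantile}.

Label poisoning exploits this response, since a client with false labels also has a large loss. One line of defense screens updates~\cite{hnobs,fuse} or discards the largest losses~\cite{doro}. Another keeps every client. Peng et al.~\cite{peng} prove that mean aggregation has order-optimal stationarity error under label poisoning when the data are sufficiently heterogeneous. Building on this, Zheng, Zhang and Liu~\cite{fairmean} propose FairMean, whose weights grow with the loss but stay bounded. They prove a fairness result without poisoning and a stationarity bound with poisoning. Their analysis leaves open how fair the model is under attack, and where the weights should be capped.

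The error bounds in~\cite{peng,fairmean} grow with the gradient disturbance, and those for robust aggregators grow with the heterogeneity~\cite{bucketing,nnm,toso}. Distribution-free results on untrusted sources take the regular sources to share a distribution~\cite{jain,konstantinov}. Without such restrictions there are two obstacles. First, Qiao~\cite{qiao} shows that no shared classifier can be accurate for every regular client, and therefore turns to personalized models. Second, when individual labels are corrupted, even weak distribution-free learning of halfspaces is computationally hard under standard assumptions~\cite{daniely,tiegel}. This leads to our question: \textbf{with arbitrary client data, how much fairness must a shared predictor give up to label poisoning, and can an efficient algorithm give up no more?}

We answer with LiftMean. Our contributions are: \emph{(i)} a formula for the worst-case price of every rank-weighted criterion, together with the weight cap that attains it; \emph{(ii)} a polynomial-time algorithm that attains this price in test loss, for softmax regression with a fixed number of classes and arbitrary client distributions; and \emph{(iii)} a proof that no method returning a softmax model has a nontrivial guarantee of this kind. To our knowledge, \emph{(ii)} is new even for binary logistic regression and the plain average loss. There it gives excess loss $\log\frac1{1-\delta}+\varepsilon$ for any poisoned fraction $\delta<1$, without knowledge of $\delta$.

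Several ingredients have precedents. Leaving the model class is known to help in logistic regression~\cite{foster} and under sample corruption~\cite{blanc}. Our transfer lemma is a rank-weighted form of the optimality condition for mixture likelihoods~\cite{lindsay}, and a similar condition underlies core-stable federated learning~\cite{core}. The cap resembles Huber's clipped likelihood ratio~\cite{huber}. Classifiers assembled from separators between groups of points appear in~\cite{bagirov,correa}. The new step is to use client identities to build a convex family of polynomial dimension in which any member can be mixed with any softmax model.

\section{Problem Formulation}

Let $\cN=\{1,\dots,n\}$ index the clients. It is split into a regular set $\cR$ of size $r\ge1$ and a poisoned set $\cP$ of size $p$, and we write $\delta=p/n$. The split is fixed and hidden from the server. Client $i$ draws $M$ independent samples from an arbitrary distribution $\cD_i$ on $\R^d\times[K]$, where $K\ge2$.

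\begin{definition}
As in~\cite{peng,fairmean}, a poisoned client may replace any of its labels and then runs the protocol correctly on the result. The new labels may depend on the data of all clients.
\end{definition}

A \emph{predictor} $q$ maps a feature $x$ to a distribution $q(\cdot|x)$ on $[K]$. It is not told which client $x$ comes from. Its test loss is $\ell_i(q):=\E_{\cD_i}[-\log q(y|x)]$. With $\bar x=(x,1)$, the softmax models are
\[
h_w(y|x):=\frac{e^{\langle w_y,\bar x\rangle}}{\sum_{y'}e^{\langle w_{y'},\bar x\rangle}},\qquad w\in\R^{K\times(d+1)}.
\]
Let $f_i(w)$ be the average of $-\log h_w(y|x)$ over the samples that client $i$ holds after any poisoning.

\begin{definition}
For a nonincreasing probability vector $\sigma$, the \emph{rank-weighted criterion} is $\Psi_\sigma(z):=\sum_j\sigma_jz_{(j)}$, where $z_{(1)}\ge z_{(2)}\ge\cdots$ are the sorted entries of $z$. Given $\sigma\in\R^r$, we judge a predictor by $\Psi_\sigma(\ell_\cR(q))$, where the subscript restricts a vector to $\cR$.
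\end{definition}

The \emph{top-$k$ criterion} has $\sigma_1=\dots=\sigma_k=1/k$. It ranges from the worst-client loss ($k=1$) to the average loss ($k=r$). In general, $\Psi_\sigma(z)$ is the largest inner product of $z$ with a permutation of $\sigma$. Hence $\Psi_\sigma$ is monotone and sublinear, is at least the average, and satisfies $\Psi_\sigma(z+a\mathbf 1)=\Psi_\sigma(z)+a$.

The benchmark is the fairest softmax model for a server that knows $\cR$. Its training and test versions are
\[
\OPT:=\inf_w\Psi_\sigma(f_\cR(w)),\qquad
\OPT^\star:=\inf_w\Psi_\sigma(\ell_\cR(h_w)).
\]
Logarithms are natural, $H$ denotes entropy, and $\KL$ denotes relative entropy.

\section{Proposed LiftMean}

LiftMean has two parts: a rule for weighting the clients, and an enlarged model whose training losses remain convex.

\medskip\noindent\textbf{Capped weights.} Define the cap $c$, the weights $\lambda\in\R^n$, and the price $\Pi$ by
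\begin{gather}
c:=\max_{1\le j\le r}\frac{\sigma_1+\dots+\sigma_j}{j+p},\qquad
\lambda:=\big(\underbrace{c,\dots,c}_{p},\min\{\sigma_1,c\},\dots,\min\{\sigma_r,c\}\big),\label{eq:weights}\\
\Pi:=\sum_{j:\,\sigma_j>c}\sigma_j\log\frac{\sigma_j}{c}.\label{eq:price}
\end{gather}
Since $\sigma$ is nonincreasing, the definition of $c$ gives
\begin{equation}
\sum_j(\sigma_j-c)_+=\max_{0\le j\le r}(\sigma_1+\dots+\sigma_j-jc)=pc,
\qquad \sigma_1\le(1+p)c.\label{eq:cap}
\end{equation}
Thus the weight removed by the cap pays exactly for $p$ more clients at the cap, and $\lambda$ is a nonincreasing probability vector. The main examples are as follows.

\begin{center}
\begin{tabular}{lll}
\toprule
Criterion over $\cR$ & Weights $\lambda$ over $\cN$ & Price $\Pi$\\
\midrule
Average loss & uniform & $\log\frac1{1-\delta}$\\
Top-$k$ loss & uniform on the $k+p$ largest losses & $\log(1+p/k)$\\
Worst-client loss & uniform on the $1+p$ largest losses & $\log(1+p)$\\
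\bottomrule
\end{tabular}
\end{center}

\noindent\textbf{Lifted model.} For an accuracy $\varepsilon\in(0,1]$, put
\begin{equation}
m:=\lceil128Kn/\varepsilon^2\rceil,\qquad \zeta:=K/m\le\varepsilon^2/(128n).\label{eq:m}
\end{equation}
A \emph{panel} is a pair $C=(I,\eta)$. Here $I\in\cN^K$ names one client $I_y$ for each label $y$, with repetitions allowed, and $\eta$ is a distribution on $[K]$ whose entries are multiples of $1/m$. There are at most $S:=(n(m+1))^K$ panels.

To keep all coefficients rational, we round the entropy. Fix rationals $\rho_0,\dots,\rho_m$ of $O(\log m)$ bits, with $\rho_0=0$ and $0\le\rho_j-\frac jm\log\frac mj\le\frac1m$ for $j\ge1$. Then $\widetilde H(\eta):=\sum_y\rho_{m\eta_y}$ lies in $[H(\eta),H(\eta)+\zeta]$.

A parameter $\theta$ consists of a vector $\theta_{C,y}\in\R^{d+1}$ for each panel $C=(I,\eta)$ and each label with $\eta_y>0$, subject to
\begin{equation}
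\sum_{y:\,\eta_y>0}\eta_y\theta_{C,y}=0\quad\text{for every panel }C.\label{eq:balance}
\end{equation}
These parameters form a linear space $\Theta$ of dimension at most $SK(d+1)$. The \emph{lifted loss} of client $i$ is
\begin{equation}
L_i^\theta(x,y):=\max\big\{\widetilde H(\eta)+\langle\theta_{C,y},\bar x\rangle:\ C=(I,\eta),\ I_y=i,\ \eta_y>0\big\}.\label{eq:lift}
\end{equation}
It is convex in $\theta$ and convex in $x$. It is also nonnegative, because a panel with $\eta_y=1$ has $\theta_{C,y}=0$. The shared predictor scores each label by the client that supports it most:
\begin{equation}
v_y^\theta(x):=\max_{i\in\cN}e^{-L_i^\theta(x,y)},\qquad
q_\theta(y|x):=(1-\zeta)\frac{v_y^\theta(x)}{\sum_{y'}v_{y'}^\theta(x)}+\frac1m.\label{eq:predictor}
\end{equation}
Let $F_i(\theta)$ be the average of $L_i^\theta$ over the samples of client $i$. LiftMean minimizes
\begin{equation}
J(\theta):=\Psi_\lambda\big(F_1(\theta),\dots,F_n(\theta)\big),\qquad\theta\in\Theta.\label{eq:objective}
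\end{equation}
The function $J$ is nonnegative and is a maximum of finitely many affine functions. Minimizing it is therefore a linear program, and the minimum is attained.

\begin{algorithm}[H]
\caption{LiftMean}\label{alg:main}
\begin{algorithmic}[1]
\REQUIRE Weights $\lambda$ from~\eqref{eq:weights} and resolution $m$ from~\eqref{eq:m}
\STATE Server starts the ellipsoid method for $J$ on $\Theta$
\REPEAT
\STATE Server sends the current query point $\theta$ to all clients
\STATE Client $i$ returns $F_i(\theta)$ and the gradient $g_i$ of an active affine piece of $F_i$
\STATE Server ranks the clients by decreasing $F_i(\theta)$
\STATE Server answers the query with $J(\theta)$ and the weighted mean $\sum_i\lambda_{\mathrm{rank}(i)}g_i$
\UNTIL{the ellipsoid method returns a minimizer $\widehat\theta$}
\RETURN $q_{\widehat\theta}$
\end{algorithmic}
\end{algorithm}

\section{Theoretical Analysis}

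We begin with the reason for enlarging the model. All proofs appear in Appendix~\ref{app:proofs}. Each lower bound fixes the distributions that the clients report and then chooses $\cR$ at random. The observed data have the same law for every choice, so these bounds apply to all learners, whatever their sample size or running time.

\begin{theorem}\label{thm:proper}
Let $K=d=2$, $r\ge2$ and $p\ge1$. There are finitely supported distributions and a random set $\cR$ such that, for every $\sigma$, we always have $\OPT^\star=0$, while every $w$ satisfies
\[
\E_\cR\,\Psi_\sigma(\ell_\cR(h_w))\ge\log2.
\]
\end{theorem}

The theorem covers FairMean, $q$-FFL, and every screening rule or robust aggregator used to train a softmax model. On this instance none of them improves on the uniform prediction, however small $\delta$ is.

The next two lemmas describe the lifted model. Up to $\zeta$, it represents precisely the families of losses that are convex in $x$ and that one shared predictor can meet simultaneously.

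\begin{lemma}\label{lem:sound}
For all $\theta\in\Theta$ and $x\in\R^d$, we have $\sum_yv_y^\theta(x)\le e^\zeta$.
\end{lemma}

\begin{lemma}\label{lem:complete}
Let $g_{i,y}:\R^d\to\R$ be convex functions with $\sum_y\max_ie^{-g_{i,y}(x)}\le1$ for all $x$. Then some $\theta\in\Theta$ satisfies $L_i^\theta(x,y)\le g_{i,y}(x)+\zeta$ for all $i,x,y$.
\end{lemma}

These lemmas will show that a minimizer of $J$ gains almost nothing from being mixed with any softmax model. The following lemma converts that property into a fairness guarantee.

\begin{lemma}\label{lem:transfer}
Let $z,f\in\R^n$, $t>0$, $\xi\ge0$, and $z_i':=-\log(e^{-z_i}+te^{-f_i})$. If $\Psi_\lambda(z)-\Psi_\lambda(z')\le t+\xi$, then every set $\cR$ of size $r$ satisfies
\[
\Psi_\sigma(z_\cR)\le\Psi_\sigma(f_\cR)+\Pi+\xi/t+(1+p)(t+\xi).
\]
\end{lemma}

An unrestricted predictor could simply memorize the training data. We therefore need to pass from training loss to test loss.

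\begin{lemma}\label{lem:gen}
Fix a subspace $\Theta'\subseteq\Theta$ of dimension at most $Q$, where $Q\ge1$, and let $\beta\in(0,1)$. Suppose that
\begin{equation}
M\ge c_0\,\varepsilon^{-2}(\log m)^2\big(Q\log S+\log(n/\beta)\big)\label{eq:samples}
\end{equation}
for a suitable absolute constant $c_0$. Then, with probability at least $1-\beta$, we have $\ell_i(q_\theta)\le F_i(\theta)+\varepsilon/2$ for all $i\in\cR$ and $\theta\in\Theta'$.
\end{lemma}

We can now state the main result.

\begin{theorem}\label{thm:main}
Let the client distributions, the poisoned labels and $\sigma$ be arbitrary. There is a sample size $M_0=(nK/\varepsilon)^{O(K)}(d+\log(1/\beta))$ such that, if $M\ge M_0$, LiftMean satisfies
\begin{equation}
\Psi_\sigma\big(\ell_\cR(q_{\widehat\theta})\big)\le\OPT+\Pi+\varepsilon\label{eq:main}
\end{equation}
with probability at least $1-\beta$. For rational inputs, its running time and communication are polynomial in the input length and $(nK/\varepsilon)^K$.
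\end{theorem}

The bound involves no heterogeneity, margin, gradient or norm parameter, and the regular clients need not be a majority. It also gives a comparison of test losses. If a fixed model $h_w$ has loss at most $B$ on the regular supports, Hoeffding's inequality gives $\OPT\le\Psi_\sigma(\ell_\cR(h_w))+B\sqrt{\log(n/\beta)/(2M)}$ with probability at least $1-\beta$.

Theorem~\ref{thm:main} controls accuracy as well. By Jensen's inequality, a label drawn from $q$ is correct for client $i$ with probability at least $e^{-\ell_i(q)}$. Under the top-$k$ criterion, a second use of Jensen's inequality shows that \emph{every} group of $k$ regular clients has average accuracy at least
\[
\frac{k}{k+p}\,e^{-\OPT-\varepsilon}.
\]
If the regular samples are strictly linearly separable, then $\OPT=0$. Taking $k=r$, we learn linear classifiers to average error $\delta+\varepsilon$ in polynomial time, under arbitrary distributions. This is consistent with the hardness results~\cite{daniely,tiegel}, because here the corruption is confined to $p$ clients and each client supplies many samples.

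We next show that the price cannot be lowered.

\begin{theorem}\label{thm:lower}
Let $p\ge1$. In each case below, there are finitely supported distributions and a random set $\cR$ of size $r$ such that every predictor $q$ satisfies $\E_\cR[\Psi_\sigma(\ell_\cR(q))-\OPT^\star]\ge\Delta$.
\begin{enumerate}
\item[(a)] For any $\sigma$, with $d=1$ and a suitable $K$, we may take $\Delta=\Pi$.
\item[(b)] For the top-$k$ criterion, with any $2\le K\le k+p$ and a suitable $d$, we may take
\[
\Delta=-\log\Big(1-\frac{K-1}{K}\cdot\frac{p}{k+p-1}\Big).
\]
\end{enumerate}
\end{theorem}

On these instances $\limsup_{M\to\infty}\OPT\le\OPT^\star$ almost surely. Moreover, \eqref{eq:main} also holds in expectation, up to $\beta\log m$, because the loss of $q_\theta$ never exceeds $\log m$. Hence $\Pi$ is the exact minimax excess loss when the number of classes is unrestricted, and the cap in~\eqref{eq:weights} is minimax optimal. For the top-$k$ criterion, the lower bound equals $\Pi$ already at $K=k+p$. For fixed $K$, its ratio to $\Pi$ tends to $1-1/K$ as $p/k\to0$.

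For the average loss, $\lambda$ is uniform. LiftMean then does not use $p$, and it pays only $\varepsilon$ when there is no attack. Among methods with vanishing excess loss in the absence of attack, its price is optimal even for $K=2$. Indeed, suppose all clients share one feature, $r$ of them report the first label, and $p$ report the second. Such a method must give the first label a probability tending to $r/n$. If the $p$ clients are in fact poisoned, it pays $\log(n/r)$.

When $K$ is large, we can tie the parameters together. For $i,j\in\cN$ and $y\ne y'$, take vectors $\omega_{iy,jy'}=-\omega_{jy',iy}\in\R^{d+1}$ and set
\begin{equation}
\theta_{C,y}:=\sum_{y'\ne y}\eta_{y'}\,\omega_{I_yy,\,I_{y'}y'}.\label{eq:tie}
\end{equation}
Antisymmetry implies~\eqref{eq:balance}. \emph{Pairwise LiftMean} minimizes~\eqref{eq:objective} over $\omega$, with $\lambda$ replaced by $\bar\sigma:=(\sigma,0,\dots,0)\in\R^n$.

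\begin{theorem}\label{thm:pair}
Let $p\ge1$ and $s:=\sigma_1+\dots+\sigma_{\min\{p,r\}}$. Then $s\le2\Pi$. With $\mathrm{poly}(n,K,d,1/\varepsilon,\log(1/\beta))$ samples per client, the output $q$ of pairwise LiftMean satisfies
\[
\Psi_\sigma(\ell_\cR(q))\le\OPT+s\log(eK^2/s)+\varepsilon
\]
with probability at least $1-\beta$. For rational inputs, its running time is polynomial in the input length, $K$ and $1/\varepsilon$.
\end{theorem}

Finally, softmax regression is needed only for efficiency and generalization. On the training data, the same weights give the same price for any model class, including neural networks. Write $f_i(h)$ for the training loss of a predictor $h$.

\begin{proposition}\label{prop:general}
Let $\mathcal H$ be a nonempty class of predictors with finite training losses. Suppose $q$ minimizes $\Psi_\lambda(f(q))$ to within $\varepsilon^2/(64n)$ over finite mixtures of members of $\mathcal H$. Then
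\[
\Psi_\sigma(f_\cR(q))\le\inf_{h\in\mathcal H}\Psi_\sigma(f_\cR(h))+\Pi+\varepsilon.
\]
\end{proposition}

\noindent\textbf{Limitations and future work.} The results are theoretical, and we report no experiments. Three questions remain open: whether the exact price is attainable in time polynomial in $K$, what the exact minimax constant is for each small $K$, and whether the sample size per client can be made independent of $n$.

\begin{thebibliography}{99}\small
\bibitem{qffl} T. Li, M. Sanjabi, A. Beirami, and V. Smith, ``Fair resource allocation in federated learning,'' in \emph{ICLR}, 2020.
\bibitem{afl} M. Mohri, G. Sivek, and A. T. Suresh, ``Agnostic federated learning,'' in \emph{ICML}, 2019.
\bibitem{superquantile} K. Pillutla, Y. Laguel, J. Malick, and Z. Harchaoui, ``Federated learning with superquantile aggregation for heterogeneous data,'' \emph{Machine Learning}, 2024.
\bibitem{hnobs} G. Zhou, P. Xu, Y. Wang, and Z. Tian, ``H-nobs: Achieving certified fairness and robustness in distributed learning on heterogeneous datasets,'' in \emph{NeurIPS}, 2023.
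\bibitem{fuse} T. Sun et al., ``FUSE: Fairness-aware update screening against Byzantine exploitation in $q$-fair federated learning,'' arXiv:2610.20264, 2026.
\bibitem{doro} R. Zhai, C. Dan, J. Z. Kolter, and P. Ravikumar, ``DORO: Distributional and outlier robust optimization,'' in \emph{ICML}, 2021.
\bibitem{peng} J. Peng, W. Li, S. Vlaski, and Q. Ling, ``Mean aggregator is more robust than robust aggregators under label poisoning attacks on distributed heterogeneous data,'' \emph{JMLR}, 2025.
\bibitem{fairmean} H. Zheng, J. Zhang, and Y. Liu, ``FairMean: Promoting fairness in distributed learning under label poisoning attacks,'' arXiv:2609.26377, 2026.
\bibitem{bucketing} S. P. Karimireddy, L. He, and M. Jaggi, ``Byzantine-robust learning on heterogeneous datasets via bucketing,'' in \emph{ICLR}, 2022.
\bibitem{nnm} Y. Allouah et al., ``Fixing by mixing: A recipe for optimal Byzantine ML under heterogeneity,'' in \emph{AISTATS}, 2023.
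\bibitem{toso} L. F. Toso, J. Anderson, N. Gupta, and R. Pinot, ``On the gradient heterogeneity dynamics of adversarially robust federated regression,'' arXiv:2609.25705, 2026.
\bibitem{jain} A. Jain and A. Orlitsky, ``A general method for robust learning from batches,'' in \emph{NeurIPS}, 2020.
\bibitem{konstantinov} N. Konstantinov, E. Frantar, D. Alistarh, and C. Lampert, ``On the sample complexity of adversarial multi-source PAC learning,'' in \emph{ICML}, 2020.
\bibitem{qiao} M. Qiao, ``Do outliers ruin collaboration?'' in \emph{ICML}, 2018.
\bibitem{daniely} A. Daniely, ``Complexity theoretic limitations on learning halfspaces,'' in \emph{STOC}, 2016.
\bibitem{tiegel} S. Tiegel, ``Hardness of agnostically learning halfspaces from worst-case lattice problems,'' in \emph{COLT}, 2023.
\bibitem{foster} D. J. Foster, S. Kale, H. Luo, M. Mohri, and K. Sridharan, ``Logistic regression: The importance of being improper,'' in \emph{COLT}, 2018.
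\bibitem{blanc} G. Blanc, ``Robust learning with optimal error,'' arXiv:2604.02555, 2026.
\bibitem{lindsay} B. G. Lindsay, ``The geometry of mixture likelihoods: A general theory,'' \emph{Ann. Statist.}, 1983.
\bibitem{core} B. Ray Chaudhury, L. Li, M. Kang, B. Li, and R. Mehta, ``Fairness in federated learning via core-stability,'' in \emph{NeurIPS}, 2022.
\bibitem{huber} P. J. Huber, ``A robust version of the probability ratio test,'' \emph{Ann. Math. Statist.}, 1965.
\bibitem{bagirov} A. M. Bagirov, ``Max--min separability,'' \emph{Optim. Methods Softw.}, 2005.
\bibitem{correa} R. C. Corr\^ea, D. Delle Donne, and J. Marenco, ``On the combinatorics of the 2-class classification problem,'' arXiv:1706.06214, 2017.
\bibitem{rockafellar} R. T. Rockafellar, \emph{Convex Analysis}, Princeton University Press, 1970.
\bibitem{ssbd} S. Shalev-Shwartz and S. Ben-David, \emph{Understanding Machine Learning}, Cambridge University Press, 2014.
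\bibitem{neal} R. M. Neal and G. E. Hinton, ``A view of the EM algorithm that justifies incremental, sparse, and other variants,'' in \emph{Learning in Graphical Models}, 1998.
\bibitem{gls} M. Gr\"otschel, L. Lov\'asz, and A. Schrijver, \emph{Geometric Algorithms and Combinatorial Optimization}, Springer, 1988.
\end{thebibliography}

\appendix
\section{Supporting Proofs}\label{app:proofs}

\begin{proof}[Proof of Theorem~\ref{thm:proper}]
Put $a_1=(-1,1)$, $a_2=(-1,-1)$, and $a_i=(\frac1{r-1},0)$ for $i\ge3$. Client $i$ reports $(a_i,1)$ and $(-a_i,2)$ with equal probability. Choose $\cR$ uniformly from
\[
\cR_1=\{1,3,\dots,r+1\},\qquad \cR_2=\{2,3,\dots,r+1\}.
\]
The direction $(1,2)$ strictly separates the data of $\cR_1$, and $(1,-2)$ does so for $\cR_2$. Hence $\OPT^\star=0$ in both cases.

Write the difference of the two logits of $h_w$ as $\langle u,x\rangle+b$, and let $\varphi(z)=\log(1+e^{-z})$. By convexity,
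\[
\ell_i(h_w)=\tfrac12\varphi(\langle u,a_i\rangle+b)+\tfrac12\varphi(\langle u,a_i\rangle-b)\ge\varphi(\langle u,a_i\rangle).
\]
Since $\sum_{i\in\cR_1}a_i+\sum_{i\in\cR_2}a_i=0$, Jensen's inequality gives $\E_\cR\frac1r\sum_{i\in\cR}\ell_i(h_w)\ge\varphi(0)=\log2$. The claim follows because $\Psi_\sigma$ is at least the average.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sound}]
Write $v_y=v_y^\theta(x)$, $Z=\sum_yv_y$ and $\pi=v/Z$. Let $I_y$ be a client attaining the maximum that defines $v_y$. If $\eta$ is the empirical distribution of $m$ independent draws from $\pi$, then
\[
\E\,\KL(\eta\|\pi)\le\E\sum_y\frac{(\eta_y-\pi_y)^2}{\pi_y}=\frac{K-1}{m}\le\zeta.
\]
Fix an outcome with $\KL(\eta\|\pi)\le\zeta$, and let $C=(I,\eta)$. By~\eqref{eq:lift}, we have $-\log v_y\ge H(\eta)+\langle\theta_{C,y},\bar x\rangle$ whenever $\eta_y>0$. Averaging with weights $\eta_y$ and using~\eqref{eq:balance} gives $-\sum_y\eta_y\log v_y\ge H(\eta)$. Therefore
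\[
\zeta\ge\KL(\eta\|\pi)=-H(\eta)-\sum_y\eta_y\log v_y+\log Z\ge\log Z.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:complete}]
We use Fenchel duality in the following form~\cite[Theorem~16.4]{rockafellar}. For finitely many convex functions $G_y:\R^d\to\R$, with conjugates $G_y^*$,
\[
\Big(\sum_yG_y\Big)^*(0)=\min\Big\{\sum_yG_y^*(u_y):\ \sum_yu_y=0\Big\},
\]
and the minimum is attained.

Fix a panel $C=(I,\eta)$. All sums below run over labels with $\eta_y>0$. Put $G_y=\eta_yg_{I_y,y}$. By Jensen's inequality and the hypothesis,
\[
H(\eta)-\sum_yG_y(x)=\sum_y\eta_y\log\frac{e^{-g_{I_y,y}(x)}}{\eta_y}\le\log\sum_ye^{-g_{I_y,y}(x)}\le0.
\]
So $b:=\inf_x\sum_yG_y(x)$ is finite and at least $H(\eta)$. Duality supplies vectors $u_y$ with $\sum_yu_y=0$ and $\sum_yG_y^*(u_y)=-b$. The affine functions
\[
A_y(x):=\big(\langle u_y,x\rangle-G_y^*(u_y)\big)/\eta_y
\]
satisfy $A_y\le g_{I_y,y}$ and $\sum_y\eta_yA_y\equiv b$. Define $\theta_{C,y}$ by $\langle\theta_{C,y},\bar x\rangle=A_y(x)-b$. Then~\eqref{eq:balance} holds, and
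\[
\widetilde H(\eta)+\langle\theta_{C,y},\bar x\rangle\le H(\eta)+\zeta+g_{I_y,y}(x)-b\le g_{I_y,y}(x)+\zeta.
\]
No constraint links different panels. We may therefore make this choice for each panel and take the maximum in~\eqref{eq:lift}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:transfer}]
Every ordering of $\cN$ defines two probability vectors $\nu$ and $\mu$. The client in position $g$ receives $\nu_i=\lambda_g$. The $j$th regular client in the ordering receives $\mu_i=\sigma_j$, and clients outside $\cR$ receive $\mu_i=0$. The $j$th regular client has position at most $j+p$, so its weight satisfies $\nu_i\ge\lambda_{j+p}=\min\{\sigma_j,c\}$. By~\eqref{eq:price} and~\eqref{eq:cap},
\begin{equation}
\KL(\mu\|\nu)\le\Pi,\qquad \mu_i\le(1+p)\nu_i\quad\text{for all }i.\label{eq:dominate}
\end{equation}

First order the clients by decreasing $z'$. Then $\langle\nu,z'\rangle=\Psi_\lambda(z')$ and $\langle\nu,z\rangle\le\Psi_\lambda(z)$, so $\langle\nu,z-z'\rangle\le t+\xi$. Also,
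\[
z_i-z_i'\ge1-e^{z_i'-z_i}=te^{z_i'-f_i}.
\]
It follows that $\sum_i\nu_ie^{z_i'-f_i}\le1+\xi/t$. Jensen's inequality now gives
\[
\langle\mu,z'-f\rangle-\KL(\mu\|\nu)
=\sum_{i:\,\mu_i>0}\mu_i\log\frac{\nu_ie^{z_i'-f_i}}{\mu_i}\le\log(1+\xi/t)\le\xi/t.
\]
Since $\langle\mu,z'\rangle=\Psi_\sigma(z'_\cR)$ and $\langle\mu,f\rangle\le\Psi_\sigma(f_\cR)$, we obtain
\begin{equation}
\Psi_\sigma(z'_\cR)\le\Psi_\sigma(f_\cR)+\Pi+\xi/t.\label{eq:step}
\end{equation}

Next move along the segment from $z'$ to $z$. It splits into finitely many intervals, on each of which one ordering sorts the coordinates. On such an interval, $\Psi_\sigma$ of the regular coordinates has slope $\langle\mu,z-z'\rangle$ and $\Psi_\lambda$ has slope $\langle\nu,z-z'\rangle$, where $\mu,\nu$ belong to that ordering. As $z\ge z'$, the second part of~\eqref{eq:dominate} yields
\[
\Psi_\sigma(z_\cR)-\Psi_\sigma(z'_\cR)\le(1+p)\big(\Psi_\lambda(z)-\Psi_\lambda(z')\big)\le(1+p)(t+\xi).
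\]
Adding~\eqref{eq:step} proves the lemma.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:gen}]
By Lemma~\ref{lem:sound} and~\eqref{eq:predictor}, $q_\theta(y|x)$ is at least $(1-\zeta)e^{-\zeta-L_i^\theta(x,y)}$ and at least $1/m$. Since $\zeta\le1/2$,
\begin{equation}
-\log q_\theta(y|x)\le\min\{L_i^\theta(x,y),\log m\}+3\zeta.\label{eq:clip}
\end{equation}

Fix $i\in\cR$, and consider the sets $\{(x,y):L_i^\theta(x,y)>u\}$ with $(\theta,u)\in\Theta'\times\R$. Membership of a given point is decided by at most $S$ affine inequalities in $(\theta,u)$. For $V\ge Q+1$ points, the resulting inequalities have at most $(eVS/(Q+1))^{Q+1}$ truth patterns, by the standard count for halfspaces in dimension $Q+1$. Shattering requires $2^V$ patterns, so the VC dimension of these sets is $O(Q\log S)$.

For a class of VC dimension $V$, a sample of size $O((V+\log(1/\beta'))/\alpha^2)$ estimates all probabilities to within $\alpha$ with probability at least $1-\beta'$~\cite[Theorem~6.8]{ssbd}. Apply this with $\alpha=\varepsilon/(4\log m)$ and $\beta'=\beta/n$, and take a union bound over $\cR$. Because $L_i^\theta\ge0$,
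\[
\min\{L_i^\theta,\log m\}=\int_0^{\log m}\mathbf 1\{L_i^\theta>u\}\,du.
\]
Hence $\E_{\cD_i}\min\{L_i^\theta,\log m\}\le F_i(\theta)+\varepsilon/4$ for all $i\in\cR$ and $\theta\in\Theta'$. Combine this with~\eqref{eq:clip} and $3\zeta\le\varepsilon/4$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $t=\varepsilon/(8n)$. We use the variational formula for a mixture (see~\cite{neal}):
\begin{equation}
\begin{gathered}
-\log(e^{-a}+te^{-b})=\min_{0<\gamma<1}B_\gamma(a,b),\\
B_\gamma(a,b):=(1-\gamma)\big(a+\log(1-\gamma)\big)+\gamma\big(b+\log(\gamma/t)\big).
\end{gathered}\label{eq:mix}
\end{equation}
The minimum is attained at $\gamma=te^{-b}/(e^{-a}+te^{-b})$.

Fix any $w$. Let $z_i=F_i(\widehat\theta)+\zeta$ and $f_i=f_i(w)$, and define $z'$ as in Lemma~\ref{lem:transfer}. Let $\gamma_i$ attain the minimum in~\eqref{eq:mix} at $(a,b)=(z_i,f_i)$. Set
\[
g_{i,y}(x):=B_{\gamma_i}\big(L_i^{\widehat\theta}(x,y)+\zeta,\ -\log h_w(y|x)\big)+\log(1+t).
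\]
The weight $\gamma_i$ depends on the client but not on $x$. Thus $g_{i,y}$ is a nonnegative combination of convex functions of $x$ plus a constant, so it is convex. By~\eqref{eq:mix} and Lemma~\ref{lem:sound},
\[
\sum_y\max_ie^{-g_{i,y}(x)}\le\sum_y\frac{e^{-\zeta}v_y^{\widehat\theta}(x)+t\,h_w(y|x)}{1+t}\le1.
\]
Since $B_{\gamma_i}$ is affine in its two arguments, the average of $g_{i,y}(x)$ over the samples of client $i$ equals $z_i'+\log(1+t)$. Lemma~\ref{lem:complete} therefore gives $\theta'\in\Theta$ with $F_i(\theta')\le z_i'+t+\zeta$ for every $i\in\cN$. By the optimality of $\widehat\theta$,
\[
\Psi_\lambda(z)-\zeta=J(\widehat\theta)\le J(\theta')\le\Psi_\lambda(z')+t+\zeta.
\]
Apply Lemma~\ref{lem:transfer} with $\xi=2\zeta\le\varepsilon^2/(64n)$. Using $1+p\le n$, we get
\[
\Psi_\sigma(F_\cR(\widehat\theta))\le\Psi_\sigma(z_\cR)\le\Psi_\sigma(f_\cR(w))+\Pi+\frac\varepsilon8+\frac\varepsilon8+\frac{\varepsilon^2}{64}.
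\]
As $w$ was arbitrary, $\Psi_\sigma(F_\cR(\widehat\theta))\le\OPT+\Pi+\varepsilon/2$ on every data set.

Now apply Lemma~\ref{lem:gen} with $\Theta'=\Theta$ and $Q=SK(d+1)$. Condition~\eqref{eq:samples} holds for $M_0$ of the stated order. The event in that lemma depends only on the regular samples and covers all $\theta$ at once. It therefore applies to $\widehat\theta$, however the poisoned labels were chosen. This proves~\eqref{eq:main}.

It remains to bound the running time. Linear optimization over a rational polyhedron with an exact separation oracle takes oracle time polynomial in the dimension and in a bound on the encoding length of each defining inequality~\cite[Theorem~6.4.9]{gls}. Apply this to minimize $u$ over $\{(\theta,u):\theta\in\Theta,\ u\ge J(\theta)\}$. An affine piece of $J$ is specified by an ordering of the clients and one panel per sample. Its encoding length is polynomial in the input length and $S$. The equations~\eqref{eq:balance} can be checked directly, and one round of Algorithm~\ref{alg:main} returns an active piece of $J$. Together these form the required oracle, and $S=(nK/\varepsilon)^{O(K)}$.
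\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
In both constructions the feature points are affinely independent. Softmax models can thus approximate any choice of label distributions at these points, and any such choice gives an upper bound on $\OPT^\star$.

\emph{(a)} Let $k$ be the number of indices with $\sigma_j>c$. By~\eqref{eq:cap}, $k\ge1$ and $b:=\sigma_1+\dots+\sigma_k=(k+p)c$. Take disjoint label sets $Y_g$ of size $(1+p)^{k+p-g}$ for $g=1,\dots,k+p$. Client $g\le k+p$ reports $x=0$ and a uniform label from $Y_g$. All other clients are regular and report $x=1$ with one common label.

We choose the regular clients among the first $k+p$ so that each position has expected weight $c$. Let $G:[0,k]\to[0,b]$ interpolate the values $G(j)=\sigma_1+\dots+\sigma_j$ linearly. Put $a_g=G^{-1}(gc)$ for $0\le g\le k+p$. All slopes of $G$ exceed $c$, so $0<a_g-a_{g-1}<1$. Draw $U$ uniformly from $[0,1)$ and set $j_g=\lfloor a_g+U\rfloor$. Then $j_0=0$, $j_{k+p}=k$, and each increment is $0$ or $1$. Declare client $g$ regular when $j_g>j_{g-1}$. Exactly $p$ clients are poisoned.

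Set $\mu_g=G(j_g)-G(j_{g-1})$. This equals $\sigma_j$ for the $j$th regular client and $0$ for a poisoned client. Since $G$ is linear between integers, $\E G(j_g)=G(a_g)=gc$. Hence $\E\mu_g=c$.

Fix $q$ and let $\pi_g=q(Y_g|0)$. By Jensen's inequality, $\ell_g(q)\ge\log(|Y_g|/\pi_g)$. All losses are nonnegative, so
\[
\Psi_\sigma(\ell_\cR(q))\ge\sum_{g:\,\mu_g>0}\mu_g\log\frac{|Y_g|}{\pi_g}.
\]
For the benchmark, spread mass $\mu_g/b$ uniformly over $Y_g$ at $x=0$, and predict the common label at $x=1$. A regular client $g\le k+p$ then has loss $\log(b|Y_g|/\mu_g)$, and the other regular clients have loss $0$. These losses are nonincreasing in $g$. Indeed, from one regular client to the next, $|Y_g|$ falls by a factor of at least $1+p$, while $\mu_g$ falls by a factor of at most $\sigma_1/c\le1+p$. Therefore $\OPT^\star\le\sum_{g:\mu_g>0}\mu_g\log(b|Y_g|/\mu_g)$. Subtracting and taking expectations gives
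\begin{align*}
\E_\cR\big[\Psi_\sigma(\ell_\cR(q))-\OPT^\star\big]
&\ge\sum_{j\le k}\sigma_j\log\frac{\sigma_j}{b}-c\sum_{g\le k+p}\log\pi_g\\
&\ge\sum_{j\le k}\sigma_j\log\frac{\sigma_j}{b}+b\log(k+p)=\Pi.
\end{align*}
The second inequality uses $\sum_g\pi_g\le1$ and the concavity of the logarithm.

\emph{(b)} Assign a distinct standard basis vector $x_T$ to each ordered $K$-tuple $T$ of distinct clients from $\{1,\dots,k+p\}$. Client $i\le k+p$ draws a uniform tuple $T$ containing $i$. It reports $x_T$, labeled by the position of $i$ in $T$. All other clients report $(0,1)$. Let $\cP$ be a uniform $p$-subset of $\{1,\dots,k+p\}$.

The top-$k$ loss is at least the average over the $k$ regular clients in $\{1,\dots,k+p\}$. Hence
\[
\E_\cR\Psi_\sigma(\ell_\cR(q))\ge\frac1{k+p}\sum_{i\le k+p}\ell_i(q)
=\E_T\Big[-\frac1K\sum_y\log q(y|x_T)\Big]\ge\log K.
\]
For the benchmark, predict label $1$ at $x=0$. At $x_T$, predict uniformly over the positions of the regular members of $T$, and arbitrarily if there are none. A regular client $i\le k+p$ then has loss
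\[
\E\big[\log|T\cap\cR|\ \big|\ i\in T\big]\le\log\Big(1+\frac{(K-1)(k-1)}{k+p-1}\Big),
\]
and the other regular clients have loss $0$. Subtracting this bound from $\log K$ gives the stated $\Delta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pair}]
The inequality $\log u\ge1-1/u$ and~\eqref{eq:cap} give $\Pi\ge\sum_j(\sigma_j-c)_+=pc$. Also, $s\le pc+\sum_j(\sigma_j-c)_+=2pc$. Thus $s\le2\Pi$.

Fix $i,x,y$, and put $D_{y'}=\max_j\langle\omega_{iy,jy'},\bar x\rangle$ for $y'\ne y$. Substituting~\eqref{eq:tie} into~\eqref{eq:lift} and applying Jensen's inequality yields
\begin{equation}
L_i^\theta(x,y)=\max_{\eta:\,\eta_y>0}\Big\{\widetilde H(\eta)+\sum_{y'\ne y}\eta_{y'}D_{y'}\Big\}
\le\zeta+\log\Big(1+\sum_{y'\ne y}e^{D_{y'}}\Big).\label{eq:pairloss}
\end{equation}
The expression in braces is separable in the integers $m\eta_1,\dots,m\eta_K$, which sum to $m$. Dynamic programming finds a maximizer in $O(Km^2)$ operations. The parameter $\omega$ has dimension at most $Q=n^2K^2(d+1)$, and $\log S=O(K\log(nm))$. So the sample size in~\eqref{eq:samples} is polynomial. The running time is polynomial by the argument for Theorem~\ref{thm:main}, applied in the variables $\omega$.

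Fix $w$, and choose the antisymmetric parameter given by
\[
\langle\omega_{iy,jy'},\bar x\rangle=
\begin{cases}
\langle w_{y'}-w_y,\bar x\rangle,& i,j\in\cR,\\
-\log(K/s),& i\in\cR,\ j\in\cP,\\
\log(K/s),& i\in\cP,\ j\in\cR,\\
0,& i,j\in\cP.
\end{cases}
\]
For $i\in\cR$, inequality~\eqref{eq:pairloss} gives
\[
L_i^\theta(x,y)\le\zeta+\log\big(1/h_w(y|x)+s\big)\le\zeta+s-\log h_w(y|x).
\]
For $i\in\cP$, it gives $L_i^\theta(x,y)\le\zeta+\log(K^2/s)$. Let $f^0$ equal $f_i(w)$ on $\cR$ and $0$ on $\cP$. Then, coordinatewise,
\[
F(\theta)\le f^0+(s+\zeta)\mathbf 1+\log(K^2/s)\,\mathbf 1_\cP.
\]
We have $\Psi_{\bar\sigma}(f^0)=\Psi_\sigma(f_\cR(w))$ and $\Psi_{\bar\sigma}(\mathbf 1_\cP)=s$. The $j$th largest regular entry of a vector is at most its $j$th largest entry overall. By sublinearity, the minimizer $\widehat\theta$ therefore satisfies
\[
\Psi_\sigma(F_\cR(\widehat\theta))\le\Psi_{\bar\sigma}(F(\widehat\theta))\le\Psi_{\bar\sigma}(F(\theta))
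\le\Psi_\sigma(f_\cR(w))+s\log(eK^2/s)+\zeta.
\]
Take the infimum over $w$ and apply Lemma~\ref{lem:gen}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:general}]
Fix $h\in\mathcal H$. Put $t=\varepsilon/(8n)$, $\xi=\varepsilon^2/(64n)$, $z_i=f_i(q)$ and $f_i=f_i(h)$, and define $z'$ as in Lemma~\ref{lem:transfer}. By~\eqref{eq:mix}, the function $-\log(e^{-a}+te^{-b})$ is concave in $(a,b)$. So the finite mixture $(q+th)/(1+t)$ has training loss at most $z_i'+t$ at client $i$. The choice of $q$ gives $\Psi_\lambda(z)\le\Psi_\lambda(z')+t+\xi$, and Lemma~\ref{lem:transfer} completes the proof.
\end{proof}

\end{document}
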